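# The exact detection boundary for sparse departures from a finitely dependent normal population

Claude

*Autonomous unpublished manuscript*

**Abstract.** From $n$ observations of a $p$-dimensional normal population with unknown means and variances, we test whether the correlation matrix is a given $\tau$-banded matrix $R$. The alternatives contain $p^\gamma$ well separated correlations outside the band, $0\le\gamma<1$. We assume that $\tau\log^3(np)=o(n)$, that $\tau$ and $\|R^{-1}\|$ are $p^{o(1)}$, and that perturbations of critical size are small compared with those that destroy positive definiteness. The matrix $R$ is otherwise arbitrary. We find the sample size needed for detection up to a factor $1+o(1)$. It is determined by the solution of
$$G^{-1}=R+n^{-1}R\circ(I+R\circ G)^{-1}.$$
For $\gamma\le1/2$, the largest entry of a transformed sample correlation matrix gives an optimal test. For a 1-dependent population with adjacent correlation $\rho$ that satisfies these assumptions, the critical size of one stray correlation is
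$$2\sqrt{(\log p)/n}\,\Big(n^{-1}+\sqrt{1-4\rho^2+n^{-2}}\Big),$$
whereas the usual largest-entry test needs $2\sqrt{(\log p)/n}$.

2020 *Mathematics Subject Classification.* Primary 62H15; Secondary 62C20, 60B20.

*Keywords.* Sample correlation matrices; detection boundary; finite dependence; matrix Dyson equation; unknown variances.

## 1. Introduction

Limit laws for the largest sample correlation are sought mainly because they give tests of covariance structure when the dimension far exceeds the sample size. Such a law fixes the level of one test. It leaves open how small a departure from the structure can be detected, and by which test. We answer this question for finitely dependent normal populations.

Consider $n$ independent observations of a $p$-dimensional normal vector with unknown means and variances. Let $\hat R=(\hat\rho_{ij})$ be their sample correlation matrix. Let $R$ be a positive definite correlation matrix that is $\tau$-banded, meaning that $R_{ij}=0$ for $|i-j|>\tau$. The null hypothesis is that the population correlation matrix equals $R$.

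Jiang [12] found the limit law of the largest sample correlation under independence. Cai and Jiang [3] used the largest entry outside the band to test bandedness, and Qiu and Chen [16] used a sum of squares. Other dependence structures were treated in [8, 10, 13]. Zhang, Zhang and Ding [17] posed the testing problem above for tridiagonal $R$ and proved, among other results, the following.

**Lemma 1.1.** *([17], Theorem 1.6) Let $R$ be tridiagonal with adjacent correlation $\rho_n$, where $\sup_n|\rho_n|<1/2$. If $p\to\infty$ and $\log p=o(n^{1/3})$, then under the null hypothesis*
$$4\sqrt{\log p}\Big(\sqrt{n-1}\max_{j-i>1}\hat\rho_{ij}-2\sqrt{\log p}\Big)+\log\log p$$
*converges weakly to the distribution function $\exp(-e^{-x/2}/(4\sqrt{2\pi}))$.*

The parameter $\rho_n$ does not appear in this limit, so the resulting test gains nothing from the dependence.

For sparse normal means, the detection boundary is due to Ingster [11] and Donoho and Jin [7]. Hall and Jin [9] showed that correlated noise lowers it, by an amount governed by the diagonal of the precision matrix; see also [4]. For covariances, the closest result is that of Chen, Qiu and Zhang [5]. For a diagonal null hypothesis, they showed that the boundary for means is a lower bound and is attained over a range of sparsities.

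In this paper $R$ need be neither Toeplitz nor well conditioned. When $n\lambda_{\min}(R)\to\infty$, we obtain the analogue of the Hall–Jin constant. In general that constant is wrong, because the unknown variances absorb a non-negligible part of the information. The correct constant comes from a nonlinear matrix equation.

The main tools are (i) the comparison of Gaussian matrices with free operators in [1], (ii) the Brascamp–Lieb inequality [2], and (iii) a truncated second moment argument in the manner of [11].

Throughout, $A\circ B$ is the entrywise product, $\preceq$ is the positive semidefinite order, and $\cos(y,z)=y\cdot z/(|y||z|)$. The letters $c,C$ denote positive constants that may change from line to line. We put
$$m=n-1,\qquad h=\sqrt{(\log p)/m},\qquad \Omega=R^{-1},\qquad\lambda_{\min}=\lambda_{\min}(R).$$
Identify the orthogonal complement of $(1,\dots,1)\in\mathbb R^n$ with $\mathbb R^m$. The centered data columns, divided by the true standard deviations, are then the columns $x_1,\dots,x_p$ of an $m\times p$ matrix with independent centered normal rows. The directions $u_k=x_k/|x_k|$ are observable, and $\hat\rho_{kl}=u_k\cdot u_l$.

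Section 2 contains the tools and three propositions, and Section 3 proves the theorems. Section 4 treats the 1-dependent population. Three lemmas are proved in Section 5.

For $\nu\ge1$, let $G(\nu)$ be the unique positive definite solution (Lemma 2.3) of
$$G^{-1}=R+\frac1\nu\,R\circ(I+R\circ G)^{-1},\tag{1}$$
and put $\omega_i(\nu)=G(\nu)_{ii}$.

**Assumption 1.2.** *As $n\to\infty$, we have $p\to\infty$, $\tau\ge1$ and $\tau\log^3(np)=o(n)$. The integer $w$ satisfies $w\ge\tau^2\lambda_{\min}^{-1/2}\log p$ and $w=p^{o(1)}$.*

**Assumption 1.3.** *For a fixed $\vartheta>0$, put $\nu=\vartheta n$ and $\omega_i=\omega_i(\nu)$. The set $S\subset\{1,\dots,p\}$ has $p^{1-o(1)}$ elements, and $h\max_{i\in S}\Omega_{ii}/\omega_i\to0$.*

**Remark 1.4.** A correlation between distant coordinates $i,j$ can be added to $R$ without losing positive definiteness only if it is at most $(1+o(1))(\Omega_{ii}\Omega_{jj})^{-1/2}$. Assumption 1.3 says that the sizes in (2) below are small compared with this limit. By Lemma 2.3, it holds with $S=\{1,\dots,p\}$ if $n\lambda_{\min}\ge c$, and $\omega_i\sim\Omega_{ii}$ if $n\lambda_{\min}\to\infty$.

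The *window* of $i$ is $W_i=\{1\le k\le p:|k-i|\le w\}$. Fix $\gamma\in[0,1)$ and $b>0$, and put $s=\lceil p^\gamma\rceil$. The class of alternatives $\mathcal A_n$ consists of the positive definite matrices $R+\Delta$ with the following properties.

1. $\Delta$ vanishes on the band and has at most $w$ nonzero entries in each row.
2. There are $s$ *signal pairs* whose $2s$ members lie in $S$ and are more than $2(w+\tau)$ apart. The principal submatrix of $\Delta$ on the union of their windows is supported on these pairs.
3. Each signal pair $(i,j)$ satisfies
$$|\Delta_{ij}|\ge b\sqrt{\frac{\log p}{\nu\,\omega_i(\nu)\,\omega_j(\nu)}}.\tag{2}$$

The Ingster–Donoho–Jin curve for $p^\gamma$ signals among $p^2$ coordinates is
$$b^*(\gamma)=\begin{cases}2-\sqrt{2\gamma},&0\le\gamma\le1/2,\\ \sqrt{2(1-\gamma)},&1/2<\gamma<1.\end{cases}$$

We now define the tests. Let $R_i$ and $\hat R_i$ be the principal submatrices on $W_i$. Let $\bar r^{(i)}$ be the mean of the log-concave density on $(0,\infty)^{W_i}$ proportional to
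$$\prod_kr_k^{m-1}\exp\big(-\tfrac12r^\top(R_i^{-1}\circ\hat R_i)r\big).$$
Set
$$Z_i=\sum_{k\in W_i}(R_i^{-1})_{ik}\,\bar r^{(i)}_ku_k,\qquad \tilde\rho_{ij}=\cos(Z_i,Z_j),\qquad \tilde L_n=\max_{(i,j)\in\mathcal I}|\tilde\rho_{ij}|,\tag{3}$$
where $\mathcal I=\{(i,j):j-i>2w+\tau\}$. Each $\tilde\rho_{ij}$ is a function of $\hat R$.

Let $\pi(x)$ be the probability that a given coordinate of a uniform unit vector in $\mathbb R^m$ exceeds $x$ in absolute value. Fix $\alpha\in(0,1)$. The test $\psi_1$ rejects when $|\mathcal I|\pi(\tilde L_n)<\alpha$. For $1\le k\le k_*=\lceil5\log p\rceil$, put
$$T_k=\#\{(i,j)\in\mathcal I:m\tilde\rho_{ij}^2>k\},\qquad \mu_k=|\mathcal I|\,\pi\big(\sqrt{k/m}\big).$$
With $d_n=4w+2\tau+1$, the test $\psi_2$ rejects when $T_k>\mu_k+2d_n\sqrt{k_*\mu_k/\alpha}$ for some $k$. It is a form of higher criticism [7].

Our main results are the next two theorems.

**Theorem 1.5.** *Under Assumptions 1.2 and 1.3, let $\vartheta>1$ and $b\le b^*(\gamma)$. Consider any sequence of tests with level at most $\alpha$ at $R$ for all means and variances. The infimum of their power over $\mathcal A_n$ and over all means and variances is at most $\alpha+o(1)$.*

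**Theorem 1.6.** *(a) If $n\ge4$ and $\mathcal I\neq\emptyset$, then $\psi_1$ and $\psi_2$ have level at most $\alpha$ under every nondegenerate $\tau$-dependent normal population.*

*(b) Under Assumptions 1.2 and 1.3, let $\vartheta<1$. If $b\ge b^*(\gamma)$, the power of $\psi_2$ tends to one uniformly over $\mathcal A_n$ and over all means and variances. The same holds for $\psi_1$ if $b\ge2-\sqrt{2\gamma}$.*

*(c) If $w=o(n)$, then (a), for $m>2w$, and (b) remain true when $Z_i$ is the least squares residual of $u_i$ on the other $u_k$, $k\in W_i$. These tests do not use $R$ once $\tau$ and $w$ are chosen.*

**Remark 1.7.** For $b=b^*(\gamma)$, the theorems say that signals of size (2) can be detected from $(1+\varepsilon)\nu$ observations and cannot be detected from $(1-\varepsilon)\nu$. When $w=o(n)$, part (c) gives the same boundary for testing $\tau$-dependence with an unknown band. Correlations of regression residuals were used earlier for graphical models by Liu [15].

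**Corollary 1.8.** *Let $R$ be tridiagonal with adjacent correlation $\rho_n\in(-1/2,1/2)$. Assume that*
$$p\to\infty,\qquad\log p=o(n^{1/3}),\qquad1-4\rho_n^2\ge p^{-o(1)},\qquad n^3(1-4\rho_n^2)/\log p\to\infty.$$
*Take $w=\lceil\lambda_{\min}^{-1/2}\log p\rceil$ and $S=\{w+2,\dots,p-w-1\}$. Replace (2) by $|\Delta_{ij}|\ge\kappa\delta_n$, where $\kappa>0$ is fixed and*
$$\delta_n=b^*(\gamma)\sqrt{\frac{\log p}n}\left(\frac1n+\sqrt{1-4\rho_n^2+\frac1{n^2}}\right).$$
*If $\kappa<1$, the conclusion of Theorem 1.5 holds. If $\kappa>1$, the power of $\psi_2$ tends to one uniformly, and so does that of $\psi_1$ when $\gamma\le1/2$.*

## 2. Auxiliary Results

### 2.1. Some Technical Tools

**Lemma 2.1.** *([1], Theorems 2.1 and 2.8) Let $X=A_0+\sum_kg_kA_k$, where the $A_k$ are symmetric $d\times d$ matrices, $d\ge2$, and the $g_k$ are independent standard normal. Let $X_{\rm free}=A_0\otimes1+\sum_kA_k\otimes s_k$, where $(s_k)$ is a free semicircular family with trace $\varphi$. Put*
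$$\sigma^2=\Big\|\sum_{k\ge1}A_k^2\Big\|,\qquad v(X)=\sup_{|z|=1}\Big\|\sum_{k\ge1}z_kA_k\Big\|_{\rm HS}=v.$$
*With probability at least $1-e^{-x^2}$, the spectrum of $X$ lies within $C\{(v\sigma)^{1/2}(\log d)^{3/4}+vx\}$ of that of $X_{\rm free}$. Moreover, for $\eta>0$,*
$$\big\|E(\mathrm i\eta-X)^{-1}-(\mathrm{id}\otimes\varphi)(\mathrm i\eta-X_{\rm free})^{-1}\big\|\le v^2\sigma^2\eta^{-5}.$$

We define $v(A)$ in the same way for a rectangular Gaussian matrix $A$.

**Lemma 2.2.** *([2], Theorem 4.1) If $r$ has density $e^{-V}$ on an open convex set and $\nabla^2V\succ0$, then $\operatorname{Cov}(r)\preceq E[(\nabla^2V(r))^{-1}]$.*

**Lemma 2.3.** *For every positive definite correlation matrix $R$, equation (1) has a unique positive definite solution. It increases with $\nu$, and $(R+I/\nu)^{-1}\preceq G(\nu)\preceq\Omega$. In particular $\omega_i(\nu)\ge1/2$.*

*Proof.* Let $\Psi(G)$ be the inverse of the right side of (1). By the Schur product theorem, $\Psi$ increases with $G$ and with $\nu$, and its values satisfy the stated bounds. Its iterates starting from $\Omega$ therefore decrease to a solution, which increases with $\nu$.

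For $0<\theta<1$ we have $\Psi(\theta G)\succ\theta\Psi(G)$. Given two solutions, let $\theta$ be the largest number with $\theta G_2\preceq G_1$. If $\theta<1$, then $G_1\succeq\Psi(\theta G_2)\succ\theta G_2$, a contradiction. Hence $G_2\preceq G_1$, and equality follows by symmetry. □

The next lemma uses the argument of Demko, Moss and Smith [6].

**Lemma 2.4.** *Under Assumption 1.2, let $H,H'$ be symmetric block matrices with spectra in $[\lambda_{\min}/2,\,2\tau+2]$. Suppose that they agree on $W_i\times W_i$, and that their $(k,l)$ blocks vanish when $k\in W_i$ and $|k-l|>\tau$. Then $\|(H^{-1})_{ii}-(H'^{-1})_{ii}\|=o(1)$ uniformly.*

*Proof.* On an interval $[a_1,a_2]\subset(0,\infty)$, Chebyshev approximation gives a polynomial $f$ of degree $k$ with $|f(x)-1/x|\le2a_1^{-1}e^{-2(k+1)\sqrt{a_1/a_2}}$. For $k=\lfloor w/\tau\rfloor$ we have $f(H)_{ii}=f(H')_{ii}$, and the error is at most $4\lambda_{\min}^{-1}p^{-1/2}=o(1)$. □

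The following three lemmas are proved in Section 5.

**Lemma 2.5.** *Fix $\varepsilon,\delta\in(0,1)$. Let $A$ be a centered Gaussian $d_1\times d_2$ matrix with $v(A)\le v$. Suppose that $Q_1=I-EAA^\top$ and $Q_2=I-EA^\top A$ are positive definite, and that one of them is at least $\varepsilon I$. Let $\Pi\succeq0$ be a nonrandom matrix of trace one. There is $c=c(\varepsilon,\delta)$ such that, if $v^2\log^3(d_1+d_2)\le c$, then*
$$P\Big(\big|\operatorname{tr}\Pi(Q_1+AQ_2^{-1}A^\top)^{-1}-1\big|>\delta\Big)\le Ce^{-c/v^2}.$$

Two standard normal vectors in $\mathbb R^m$ with coordinatewise correlation $t$ have the following density with respect to two independent ones:
$$M_t(y,y')=(1-t^2)^{-m/2}\exp\frac{2t\,y\cdot y'-t^2|y|^2-t^2|y'|^2}{2(1-t^2)}.$$

**Lemma 2.6.** *For $y_1,y_2,y_3\in\mathbb R^m$, put $D=(y_k\cdot y_l/m)_{k,l\le3}-\operatorname{diag}(1,1,0)$, and define $D'$ from $y_1',y_2',y_3'$ in the same way. Suppose that $\|D\|$ and $\|D'\|$ are bounded by a fixed constant, and that $\Theta=\operatorname{diag}(t_1,t_2,t_3)$ is sufficiently small. If $\Gamma$ is a Haar orthogonal matrix, then*
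$$\log E\big[M_{t_1}(y_1,\Gamma y_1')M_{t_2}(y_2,\Gamma y_2')e^{t_3y_3\cdot\Gamma y_3'}\big]\le\frac m2\operatorname{tr}(D\Theta D'\Theta)+Cm\|\Theta\|^4\|D\|^2\|D'\|^2+1.$$

**Lemma 2.7.** *Suppose that $p\to\infty$ and $h\to0$. Let $Y,Y'$ be standard normal in $\mathbb R^m$ with coordinatewise correlation $t\in(0,1)$. Let the nonzero vectors $Z$ and $Z'$ be generated from $Y$ and from $Y'$, respectively, using independent randomness. Suppose that the laws of $(Y,Z)$ and $(Y',Z')$ are orthogonally invariant.*

*Assume that $\cos(Y,Z)\ge c_n>0$ and $\cos(Y',Z')\ge c_n'>0$ with probability tending to one, where $c_nc_n'/h\to\infty$ and $tc_nc_n'\ge b_1h$ for a fixed $b_1>0$. Then, for fixed $x$, the probability $P(\cos(Z,Z')>xh)$ tends to one if $x<b_1$, and is at least $p^{-(x-b_1)^2/2-o(1)}$ if $x\ge b_1$.*

### 2.2. Three Propositions

The first proposition shows where equation (1) comes from. It needs no bound on the condition number. Its hypothesis holds for every $\tau$-banded $R$, because the Cholesky factor is banded.

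**Proposition 2.8.** *Let $R=\sum_la_la_l^\top$ be a positive definite correlation matrix, where each $a_l$ has at most $\tau+1$ nonzero entries. Suppose that $p\to\infty$, $\tau\log^3(mp)=o(m)$ and $\nu/m\to\vartheta$. For a sample from $R$, let $K_{ii}$ be the $i$th diagonal $m\times m$ block of*
$$K=\Big(R\otimes I_m+\bigoplus_ku_ku_k^\top\Big)^{-1}.$$
*Fix $\delta>0$. For large $m$ and each $i$, with probability at least $1-p^{-2}$,*
$$\operatorname{tr}K_{ii}\ge(1-\delta)m\,\omega_i(\nu)\ \text{ if }\vartheta<1,\qquad \operatorname{tr}K_{ii}\le(1+\delta)m\,\omega_i(\nu)\ \text{ if }\vartheta>1.$$

*Proof.* Outside an event of probability $2pe^{-cm}$, all the ratios $|x_k|^2/m$ lie in any prescribed neighborhood of one. We may therefore replace $u_ku_k^\top$ by $x_kx_k^\top/m$. Put
$$\mathcal X=\sum_k(e_k\otimes x_k)e_k^\top,\qquad B=(I+R\circ G)^{-1},$$
$$A=m^{-1/2}(G^{1/2}\otimes I)\mathcal XB^{1/2},\qquad Q=G^{1/2}RG^{1/2}\otimes I.$$
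With the trace-one matrix $\Pi=(m\omega_i)^{-1}G^{1/2}e_ie_i^\top G^{1/2}\otimes I$, we have
$$\frac{\operatorname{tr}K_{ii}}{m\omega_i}=\operatorname{tr}\Pi(Q+AB^{-1}A^\top)^{-1}.\tag{4}$$
Now $E\mathcal XB\mathcal X^\top=(R\circ B)\otimes I$ and $E\mathcal X^\top(G\otimes I)\mathcal X=mR\circ G$. Writing $\theta=\nu/m$, equation (1) gives
$$EAA^\top=\theta(I-Q),\qquad EA^\top A=I-B.\tag{5}$$

Next we bound $v(A)$. With independent standard normal $\xi_l\in\mathbb R^m$,
$$A=m^{-1/2}\sum_lA_l\otimes\xi_l,\qquad A_l=G^{1/2}\operatorname{diag}(a_l)B^{1/2}.$$
The projection $P_l$ onto the range of $A_l$ has rank at most $\tau+1$. The matrix $\sum z_lA_l$ is the block row $(z_lP_l)_l$ times the block column $(A_l)_l$. The latter has norm at most one, since $\sum A_l^\top A_l=I-B$. Hence $\|\sum z_lA_l\|_{\rm HS}^2\le(\tau+1)|z|^2$, and $v(A)^2\le(\tau+1)/m$.

*Case (i):* $\vartheta<1$. Apply Lemma 2.5 to $A$. By (5), $Q_1=(1-\theta)I+\theta Q\succeq Q$ and $Q_2=B$. Thus (4) is at least $\operatorname{tr}\Pi(Q_1+AQ_2^{-1}A^\top)^{-1}$.

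*Case (ii):* $\vartheta>1$. Apply Lemma 2.5 to $\tilde A=A/\sqrt\theta$. Now $Q_1=Q$ and $Q_2=(1-1/\theta)I+B/\theta\succeq B/\theta$. Thus (4) is at most $\operatorname{tr}\Pi(Q_1+\tilde AQ_2^{-1}\tilde A^\top)^{-1}$.

In both cases the exceptional probability is at most $Ce^{-cm/\tau}=o(p^{-2})$. □

A *block at $i$* is a family of columns $x_k\in\mathbb R^m$ with independent $N(0,\Sigma)$ rows, indexed by an interval containing $W_i$. We require $\Sigma$ to be $\tau$-banded, to agree with $R$ on $W_i\times W_i$, and to have spectrum in $[\lambda_{\min}/2,2\tau+1]$. The *observation* $\mathcal O$ consists of $u_k$ for $k\in W_i$ and of $x_k$ for the other indices. Define
$$Y=\frac{\sum_k(\Sigma^{-1})_{ik}x_k}{\sqrt{(\Sigma^{-1})_{ii}}},\qquad Z=E(Y\mid\mathcal O),\qquad q=\frac{\omega_i}{(\Sigma^{-1})_{ii}}.$$
Lemma 2.4 gives $(\Sigma^{-1})_{ii}=\Omega_{ii}+o(1)$. Hence $q\le1+o(1)$, and $h/q\to0$ uniformly for $i\in S$.

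The vector $Y$ is standard normal and independent of $(x_k)_{k\ne i}$, and $x_i-Y/\sqrt{(\Sigma^{-1})_{ii}}$ is a linear combination of those columns. Take independent blocks at $i$ and $j$, and mark the second by primes. It follows that adding $\Delta_{ij}$ to the $(i,j)$ covariance multiplies their joint density by
$$M_t(Y,Y'),\qquad t=\Delta_{ij}\sqrt{(\Sigma^{-1})_{ii}(\Sigma'^{-1})_{jj}}=\Delta_{ij}\sqrt{\frac{\omega_i\omega_j}{qq'}}.\tag{6}$$
The new covariance is positive definite exactly when $|t|<1$.

The second proposition says that the observation reveals a fraction $q$ of $Y$.

**Proposition 2.9.** *Under Assumptions 1.2 and 1.3, fix $\delta\in(0,1)$. For large $n$ and every block at $i\in S$, with probability at least $1-Cp^{-2}$,*
$$\big||Y|^2-m\big|\le Cmh,\qquad|(Y-Z)\cdot Z|\le C\sqrt{\log p}\,|Z|,\tag{7}$$
$$|Z|^2\ge(1-\delta)mq\ \text{ if }\vartheta<1,\qquad|Z|^2\le(1+\delta)mq\ \text{ if }\vartheta>1.\tag{8}$$
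*Also, for all $z\in\mathbb R^m$,*
$$E\big(e^{z\cdot(Y-Z)}\mid\mathcal O\big)\le e^{|z|^2/2}.\tag{9}$$

*Proof.* Let $r=(|x_k|)_{k\in W_i}$, $\ \mathcal U=\sum_{k\in W_i}(e_k\otimes u_k)e_k^\top$ and $F=\mathcal U^\top(\Sigma^{-1}\otimes I)\mathcal U$. In polar coordinates, the density of $r$ given $\mathcal O$ is $e^{-V}$, where up to an affine function
$$V(r)=\tfrac12r^\top Fr-(m-1)\sum_k\log r_k.$$
Thus $\nabla^2V=F+\operatorname{diag}((m-1)/r_k^2)$. Given $\mathcal O$, the vector $Y$ is affine in $r$, with linear part
$$\Phi=(\Sigma^{-1})_{ii}^{-1/2}(e_i^\top\Sigma^{-1}\otimes I)\mathcal U.$$
For $a>0$, put $K(a)=(\Sigma\otimes I+a^{-1}\mathcal U\mathcal U^\top)^{-1}$. This matrix lies between $\min(a,1)K(1)$ and $\max(a,1)K(1)$. The Woodbury identity gives
$$I-\Phi(F+aI)^{-1}\Phi^\top=K(a)_{ii}/(\Sigma^{-1})_{ii}.\tag{10}$$

Letting $a\downarrow0$ shows that $\Phi F^{-1}\Phi^\top\preceq I$. By Lemma 2.2, every exponential tilt of the conditional law of $Y$ has covariance at most $I$. This proves (9), and hence the second bound in (7). The first is a chi-square bound. By conditional Jensen's inequality for exponential moments, it also holds with $E(|Y|^2\mid\mathcal O)$ in place of $|Y|^2$.

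Fix a small $\eta>0$. Outside an event of probability $e^{-cm}$,
$$P\Big(\min_k\frac{m-1}{r_k^2}<1-\eta\,\Big|\,\mathcal O\Big)\le\frac1m,\qquad\max_kE\Big(\frac{m-1}{r_k^2}\,\Big|\,\mathcal O\Big)\le1+\eta.\tag{11}$$
Both bounds follow from Markov's inequality and $r_k^2\sim\chi_m^2$. For the second, use conditional Jensen's inequality and $E((m-1)/r_k^2)^j\le(1-\eta/4)^{-j}$ with $j=\lfloor\eta m/8\rfloor$.

The conditional density vanishes like $r_k^{m-1}$ at the boundary. Integration by parts therefore gives $E(\nabla V\,r^\top\mid\mathcal O)=I$, $E(\nabla V\mid\mathcal O)=0$ and $E(\nabla V\nabla V^\top\mid\mathcal O)=E(\nabla^2V\mid\mathcal O)$. These imply the Cramér–Rao bound $\operatorname{Cov}(r\mid\mathcal O)\succeq[E(\nabla^2V\mid\mathcal O)]^{-1}$. Together with Lemma 2.2 and (11), it yields
$$\Phi(F+(1+\eta)I)^{-1}\Phi^\top\preceq\operatorname{Cov}(Y\mid\mathcal O)\preceq\Phi(F+(1-\eta)I)^{-1}\Phi^\top+I/m.$$
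Since $|Z|^2=E(|Y|^2\mid\mathcal O)-\operatorname{tr}\operatorname{Cov}(Y\mid\mathcal O)$, identity (10) gives
$$\left||Z|^2-\frac{\operatorname{tr}K(1)_{ii}}{(\Sigma^{-1})_{ii}}\right|\le\eta\,\frac{\operatorname{tr}K(1)_{ii}}{(\Sigma^{-1})_{ii}}+Cmh.$$
Couple the block with a full sample from $R$ so that they agree on $W_i$. Lemma 2.4 gives $\operatorname{tr}K(1)_{ii}=\operatorname{tr}K_{ii}+o(m)$. Now (8) follows from Proposition 2.8 and $h=o(q)$. □

The third proposition controls the likelihood ratio of one signal pair.

**Proposition 2.10.** *Under Assumptions 1.2 and 1.3, let $\vartheta>1$, and fix $b_0>b/\sqrt\vartheta$ and $\varsigma>0$. For independent blocks at $i,j\in S$, put*
$$t=b\sqrt{\log p/(\nu qq')},\qquad\Lambda_{ij}=E\big(M_t(Y,Y')\mid\mathcal O,\mathcal O'\big).$$
*There is a function $\Lambda_{ij}^*$ of $(\mathcal O,\mathcal O')$ with $0\le\Lambda_{ij}^*\le\Lambda_{ij}$ such that, uniformly over the blocks,*
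$$E\Lambda_{ij}^*\ge1-Cp^{-2}-p^{-\varsigma^2/2+o(1)},\qquad E(\Lambda_{ij}^*)^2\le p^{\,b_0^2-(b_0-\varsigma)_+^2/2+o(1)}.$$

*Proof.* Let $\mathcal E$ be the event that (7) and (8) hold for both blocks. Put
$$\hat b^2=\frac{t^2|Z|^2|Z'|^2}{m\log p},\qquad\beta=\frac h{\min(q,q')}.$$
If $\delta$ is small, then $\hat b\le b_0$ on $\mathcal E$. Also $\beta\to0$, $t\le C\beta$ and $mt^2qq'\le C\log p$. Define
$$\mathcal T=\{tZ\cdot Z'\le(\hat b^2+b_0\varsigma)\log p\},\qquad\Lambda_{ij}^*=1_{\mathcal T}\,E(M_t1_{\mathcal E}\mid\mathcal O,\mathcal O').$$
A Haar rotation of the second block changes neither the joint law, nor $\mathcal E$, nor $\hat b$. We may therefore apply Lemma 2.6 inside expectations.

*Step 1: the first moment.* The density $M_t$ preserves the law of each block, so $EM_t1_{\mathcal E^c}\le Cp^{-2}$. In Lemma 2.6 take $y_1=Y$ and $y_3=Z$, and let $y_2$ be orthogonal to both, with length $\sqrt m$. Take $\Theta=t\operatorname{diag}(1,0,\theta)$ with $\theta\ge0$. On $\mathcal E$, we have $D_{11}=O(h)$, while $D_{13}$ and $D_{33}$ equal $|Z|^2/m+O(h)$. The rotation average of $M_te^{\theta tZ\cdot Z'}$ is thus at most $p^{\hat b^2(\theta+\theta^2/2)+o(1)}$. By Markov's inequality,
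$$EM_t1_{\mathcal E}1_{\mathcal T^c}\le p^{\,b_0^2\theta^2/2-\theta b_0\varsigma+o(1)}.$$
The choice $\theta=\varsigma/b_0$ proves the first claim.

*Step 2: the second moment.* Let $Y_1,Y_2$ be conditionally independent copies of $Y$ given $\mathcal O$, and define $Y_1',Y_2'$ likewise. Let $\mathcal E_1,\mathcal E_2$ be the corresponding copies of $\mathcal E$. For $\theta\in[0,1]$,
$$E(\Lambda_{ij}^*)^2\le E\Big[1_{\mathcal E_1\cap\mathcal E_2}\,p^{\theta(\hat b^2+b_0\varsigma)}M_t(Y_1,Y_1')M_t(Y_2,Y_2')e^{-\theta tZ\cdot Z'}\Big].$$
Put $\Xi=|(Y_1-Z)\cdot(Y_2-Z)|/(mh)$. On $\mathcal E_1\cap\mathcal E_2$, the matrix $D$ of the triple $(Y_1,Y_2,Z)$ is bounded, and
$$D=\frac{|Z|^2}m\begin{pmatrix}0&1&1\\1&0&1\\1&1&1\end{pmatrix}+O\big(\beta q(1+\Xi)\big).$$
With $\Theta=t\operatorname{diag}(1,1,-\theta)$, the bound in Lemma 2.6 is at most
$$\big\{\hat b^2(1-2\theta+\theta^2/2)+C\beta(1+\Xi^2+\Xi'^2)\big\}\log p+1.$$
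On $\mathcal E_1$ we have $|Y_1-Z|^2\le2m$. Then (9) shows that $E(p^{C\beta\Xi^2}\mid\mathcal O,Y_1)\le2$ for large $n$, and the same holds for the second block. Since $1-\theta+\theta^2/2>0$, we obtain
$$E(\Lambda_{ij}^*)^2\le p^{\,b_0^2(1-\theta+\theta^2/2)+\theta b_0\varsigma+o(1)}.$$
Take $\theta=(1-\varsigma/b_0)_+$. □

## 3. Proofs of Main Results

### 3.1. Proof of Theorem 1.5

*Step 1: independent blocks.* Choose $2N=p^{1-o(1)}$ centers in $S$ that are more than $2(w+\tau)$ apart, and divide them into two groups of size $N$. Use the Cholesky factorization
$$R-\tfrac12\lambda_{\min}I=\sum_la_la_l^\top,$$
where $a_l$ is supported in $[l,l+\tau]$. For a center $i$, form $\Sigma_i$ by summing the terms for which $[l,l+\tau]$ meets $W_i$, and adding $\lambda_{\min}/2$ to the diagonal entries with $|k-i|\le w+\tau$.

These matrices define blocks with disjoint index sets. The remainder $R-\sum_i\Sigma_i$ is positive semidefinite, and its rows in the windows of the centers vanish. A sample from $R$ is therefore a sum of independent blocks and an independent remainder. Its directions $u_1,\dots,u_p$ are functions of the block observations $\mathcal O_i$ and the remainder.

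Let $\mathcal M$ be a uniformly random matching with $s$ edges between the two groups. On its edges, let $\Delta_{ij}$ equal the right side of (2), and let $\Delta$ vanish elsewhere. Since $t\to0$ in (6), we have $R+\Delta\in\mathcal A_n$. The likelihood ratio of this mixture, based on the observations and the remainder, is
$$\Lambda=E_{\mathcal M}\prod_{(i,j)\in\mathcal M}\Lambda_{ij}.$$

*Step 2: $\Lambda\to1$ in $L^1$.* Choose $b_0$ with $b/\sqrt\vartheta<b_0<b^*(\gamma)$. For some $\varsigma>\sqrt{2\gamma}$,
$$b_0^2-(b_0-\varsigma)_+^2/2<2-2\gamma.\tag{12}$$
By continuity it suffices to check this at $\varsigma=\sqrt{2\gamma}$. There it reads $b_0^2<2(1-\gamma)$ if $b_0\le\sqrt{2\gamma}$, and $b_0+\sqrt{2\gamma}<2$ otherwise. In each case it follows from $b_0<b^*(\gamma)$.

Define $\Lambda^*\le\Lambda$ by using $\Lambda_{ij}^*$ in place of $\Lambda_{ij}$. Since $\varsigma^2>2\gamma$, Proposition 2.10 gives $E\Lambda^*\to1$. Let $\chi\ge1$ be its bound on $E(\Lambda_{ij}^*)^2$.

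To compute $E(\Lambda^*)^2$, take two independent matchings. Their union splits into paths and cycles, where a common edge counts as a cycle. Different components are independent.

Integrating $\Lambda_{ij}$ over either observation gives one. A path therefore contributes at most one. By the Schur test, the integral operator with kernel $\Lambda_{ij}^*$ has norm at most one, and its squared Hilbert–Schmidt norm is at most $\chi$. A cycle contributes the trace of a product of at least two such operators, which is at most $\chi$.

Fix the first matching and draw the edges of the second one at a time. At each step at most $s$ choices close a cycle, out of at least $(N-s)^2$. Hence, by (12),
$$E(\Lambda^*)^2\le\Big(1+\frac{\chi s}{(N-s)^2}\Big)^s\to1.$$
Thus $\Lambda^*\to1$ in $L^2$. As $E|\Lambda-\Lambda^*|=1-E\Lambda^*\to0$, the laws of $(u_1,\dots,u_p)$ under the null and under the mixture have total variation distance $o(1)$.

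*Step 3: means and variances.* The data are equivalent to the directions, the sample means, and the logarithms of the sample standard deviations. Give the logarithms of the population standard deviations independent uniform priors on $[-T,T]$, and give the means independent uniform priors on $[-T',T']$.

With $n,p$ fixed, let $T'\to\infty$ and then $T\to\infty$. A fixed shift of a long uniform distribution changes it by $o(1)$ in total variation. So the distance between the two mixtures of data laws tends to the distance in Step 2. The average power of a level $\alpha$ test is therefore at most $\alpha+o(1)$. □

### 3.2. Proof of Theorem 1.6

*Step 1: the level.* The vector $Z_i$ is an orthogonally equivariant, real analytic function of $(u_k)_{k\in W_i}$. It is nonzero when $u_i$ is orthogonal to the other directions. Under any nondegenerate normal population, it is therefore almost surely nonzero and has a uniform direction.

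Call $i$ and $j$ *linked* if some coordinate in $W_i$ is correlated with some coordinate in $W_j$. For unlinked indices, $P(|\tilde\rho_{ij}|>x)=\pi(x)$.

Let $(i,j)$ and $(k,l)$ be unlinked pairs. If $k$ is linked to neither $i$ nor $j$, then $Z_k$ is independent of $(Z_i,Z_j,Z_l)$, so $\tilde\rho_{kl}$ is independent of $\tilde\rho_{ij}$. The same applies to $l$. Hence, if each index is linked to at most $d$ indices, the number $T$ of unlinked pairs in $\mathcal I$ exceeding a given threshold satisfies
$$\operatorname{Var}T\le4d^2\,ET.\tag{13}$$
Under $\tau$-dependence, all pairs in $\mathcal I$ are unlinked and we may take $d=d_n$. The union bound for $\psi_1$ and Chebyshev's inequality for $\psi_2$ prove (a).

*Step 2: the signal pairs.* Take a member of $\mathcal A_n$ and a signal pair $(i,j)$. Its two windows are blocks with $\Sigma=R_i$ and $\Sigma'=R_j$, joined as in (6). Changing the signs of one window if necessary, we may assume $t>0$.

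For these blocks, $Z_i$ in (3) is a positive multiple of $Z$. By (7) and (8), $\cos(Y,Z)\ge(1-\delta)\sqrt q$ with probability tending to one. By (2) and (6), $t\sqrt{qq'}\ge(1-o(1))bh/\sqrt\vartheta$. Lemma 2.7 therefore applies, uniformly, with any $b_1\in(0,b/\sqrt\vartheta)$. The statistics of different signal pairs are independent.

*Step 3: the power.* We use $\pi(xh)=p^{-x^2/2+o(1)}$ and $|\mathcal I|=p^{2+o(1)}$.

*Case (i):* $b\ge2-\sqrt{2\gamma}$. Choose $b_1>b$ and $x\in(2,\sqrt5)$ with $x<b_1+\sqrt{2\gamma}$. By Step 2, with probability tending to one some signal pair has $|\tilde\rho_{ij}|>xh$. Then $\psi_1$ rejects. So does $\psi_2$, because its critical value at $k=\lfloor x^2\log p\rfloor$ tends to zero.

*Case (ii):* $\gamma>1/2$ and $b\ge\sqrt{2(1-\gamma)}$. Choose $b_1$ with $\sqrt{2(1-\gamma)}<b_1<\min(1,b/\sqrt\vartheta)$. Put $x=2b_1$ and $k=\lfloor x^2\log p\rfloor$. The critical value for $T_k$ is $\mu_k+p^{1-b_1^2+o(1)}$.

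Each index is linked to at most $d_n+(2w+1)^2w=p^{o(1)}$ indices. By (13), the unlinked pairs contribute at least $\mu_k-p^{1-b_1^2+o(1)}$ to $T_k$, with probability tending to one. By Step 2, the signal pairs contribute at least $p^{\gamma-b_1^2/2-o(1)}$, again with probability tending to one. Since $\gamma-b_1^2/2>1-b_1^2$, the test $\psi_2$ rejects. This proves (b).

*Step 4: residuals.* The least squares residual is orthogonally equivariant and almost surely nonzero, so Step 1 applies to it. In the window of a signal index, it is a positive multiple of the projection of $Y$ onto an independent subspace of codimension at most $2w$. If $w=o(n)$, its cosine with $Y$ tends to one in probability. Since $q\le1+o(1)$, Steps 2 and 3 apply as well. □

## 4. Testing the 1-dependent covariance structure

We now solve (1) asymptotically for the population of [17].

*Proof of Corollary 1.8.* We show that, uniformly for $i\in S$,
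$$\Omega_{ii}\sim(1-4\rho_n^2)^{-1/2},\qquad\frac1{\omega_i(\nu)}\sim\frac1\nu+\sqrt{1-4\rho_n^2+\frac1{\nu^2}}.\tag{14}$$
Assumption 1.3 then follows from $n^3(1-4\rho_n^2)/\log p\to\infty$. The corollary follows from the two theorems with $\vartheta$ close to one.

Conjugation by $\operatorname{diag}((-1)^k)$ changes neither $\Omega_{ii}$ nor $\omega_i$, so we may assume $\rho_n\le0$. Put $a=2|\rho_n|$, and first replace $R$ by the circulant matrix with symbol $1-a\cos x$. Write $\langle\cdot\rangle$ for the average over the $p$ Fourier frequencies.

By uniqueness, $G$ and $(I+R\circ G)^{-1}$ are circulant. Let their symbols be $g$ and $f$, so that $0<f\le1$. Put $g_k=\langle g\cos kx\rangle$, $f_k=\langle f\cos kx\rangle$ and $\omega^\circ=g_0$. Equation (1) becomes
$$\frac1g=1-a\cos x+e(x),\qquad e(x)=\frac{f_0-af_1\cos x}\nu,\qquad\frac1f=1+g_0-ag_1\cos x.$$
For $A>B\ge0$,
$$\big\langle(A-B\cos x)^{-1}\big\rangle=\frac1{\sqrt{A^2-B^2}}\,\frac{1+z^p}{1-z^p},\qquad z=\frac B{A+\sqrt{A^2-B^2}}.$$
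Here $z^p\to0$, because $1-a\ge p^{-o(1)}$. Thus
$$(\omega^\circ)^{-2}\sim(1+a)\big(1-a+e(0)\big).\tag{15}$$
The same identity with $e=0$ gives the first part of (14) for the circulant matrix.

By passing to subsequences, we may assume that $a$ converges. If its limit is below one, (15) gives the second part of (14).

If $a\to1$, then $\omega^\circ\to\infty$. Since $1/f\ge1+\omega^\circ(1-|\cos x|)$, it follows that $|f_1|\le f_0\to0$. Moreover,
$$\nu\langle eg\rangle=f_0g_0-af_1g_1=\langle1-f\rangle=1-f_0.$$
We have $e(x)=e(0)+af_1(1-\cos x)/\nu$ and $a(1-\cos x)g\le1$. Hence $\nu e(0)\omega^\circ\to1$. Now (15) reads
$$(\omega^\circ)^{-2}\sim1-a^2+\frac2{\nu\omega^\circ},$$
and solving this quadratic relation gives (14) for $\omega^\circ$.

It remains to return to the tridiagonal matrix. Since $\lambda_{\min}=1-a+O(p^{-2})$, Lemma 2.4 compares the two matrices at each $i\in S$. This gives the claim for $\Omega_{ii}$.

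The circulant matrix is the covariance of a cyclic two-term moving average, so Proposition 2.8 applies to both matrices. Couple their samples on $W_i$, and use the auxiliary values $m\sim(1\pm\varepsilon)\nu$. That proposition and Lemma 2.4 give
$$(1-o(1))\,\omega^\circ\big((1-2\varepsilon)\nu\big)\le\omega_i(\nu)\le(1+o(1))\,\omega^\circ\big((1+2\varepsilon)\nu\big).$$
Letting $\varepsilon\downarrow0$ completes the proof of (14). □

**Remark 4.1.** Fix $\rho$, and let $\Delta$ consist of a single signal pair. The Bonferroni test based on $\max_{j-i>1}|\hat\rho_{ij}|$ has critical value $(2+o(1))h$. The signal entry equals $\Delta_{ij}+O_P(n^{-1/2})$, and every other off-band entry has its null distribution. So this test has power at most $\alpha+o(1)$ when $|\Delta_{ij}|\le(2-\varepsilon)h$. Asymptotically, $\psi_1$ needs only a fraction $1-4\rho^2$ as many observations. At $\rho=0.45$ the fraction is $0.19$.

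**Remark 4.2.** When $\log n=o(\log p)$, the corollary covers a phase transition at $1-4\rho_n^2\asymp n^{-2}$. If the variances were known, we could take $Z=Y$ in Section 3.2 and detect signals above $(1+\varepsilon)b^*(\gamma)h\sqrt{1-4\rho_n^2}$. Thus, if $n\sqrt{1-4\rho_n^2}\to\zeta\in(0,\infty)$, not knowing the variances raises the boundary by a factor of at least $(1+\sqrt{1+\zeta^2})/\zeta$. If $n\sqrt{1-4\rho_n^2}\to0$ within the range of the corollary, the boundary settles at $2b^*(\gamma)\sqrt{\log p}/n^{3/2}$. The endpoint $|\rho_n|=1/2$ is not covered.

## 5. Proofs of Lemmas 2.5, 2.6 and 2.7

### 5.1. Proof of Lemma 2.5

Write $A=\sum_kg_kA_k$, and put
$$X=\begin{pmatrix}Q_1&A\\A^\top&-Q_2\end{pmatrix},\qquad\breve A_k=\begin{pmatrix}0&A_k\\A_k^\top&0\end{pmatrix},\qquad J=\begin{pmatrix}I&0\\0&-I\end{pmatrix}.$$
The upper left block of $X^{-1}$ is $(Q_1+AQ_2^{-1}A^\top)^{-1}$. In Lemma 2.1 we have $\sigma\le1$ and $v(X)\le\sqrt2\,v$.

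*Step 1: the free model.* We use a factorization of the kind found in Lehner [14]. Realize $s_k=\ell_k+\ell_k^*$ on the full Fock space. Then $\ell_k^*\ell_l=\delta_{kl}$, each $\ell_k^*$ annihilates the vacuum, and $\varphi$ is the vacuum state.

Put $T=\sum_kJ\breve A_k\otimes\ell_k$. Since $J+\sum_k\breve A_kJ\breve A_k=\operatorname{diag}(Q_1,-Q_2)$,
$$X_{\rm free}=(1+T^*)J(1+T).$$
The operator $T$ is block off-diagonal, and its two blocks have norms $\|I-Q_2\|^{1/2}$ and $\|I-Q_1\|^{1/2}$. Thus $\|T\|\le1$ and $\|T^2\|\le\sqrt{1-\varepsilon}$. The Neumann series gives $\|(1+T)^{-1}\|\le4/\varepsilon$. Since $(1+T^*)^{-1}$ fixes the vacuum subspace,
$$\|X_{\rm free}^{-1}\|\le16/\varepsilon^2,\qquad(\mathrm{id}\otimes\varphi)X_{\rm free}^{-1}=J.\tag{16}$$

*Step 2: the Gaussian model.* If $c$ is small, Lemma 2.1 and (16) give $\|X^{-1}\|\le32/\varepsilon^2$ outside an event of probability $e^{-c/v^2}$. When this bound holds,
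$$\|X^{-1}-(X-\mathrm i\eta)^{-1}\|\le C\eta\varepsilon^{-4}.$$
The same inequality holds for $X_{\rm free}$. Fix $\eta$ so that the right side is at most $\delta/4$.

Extend $\Pi$ by zeros. The function $\operatorname{tr}\Pi(X-\mathrm i\eta)^{-1}$ is $\sqrt2\,v\eta^{-2}$-Lipschitz in $(g_k)$. It is therefore within $\delta/4$ of its mean outside an event of probability $Ce^{-c/v^2}$. By Lemma 2.1, the mean is within $2v^2\eta^{-5}\le\delta/4$ of the free value. Since $\operatorname{tr}\Pi J=1$, the lemma follows from (16). □

### 5.2. Proof of Lemma 2.6

Regard each triple as an $m\times3$ matrix, and put
$$f(\mathbf y,\mathbf y')=M_{t_1}(y_1,y_1')M_{t_2}(y_2,y_2')e^{t_3y_3\cdot y_3'}.$$
Then $\log f$ is a bilinear form in $(\mathbf y,\mathbf y')$ with coefficients $O(\|\Theta\|)$, plus an affine function of the two Gram matrices.

Let $B=(\mathbf y^\top\mathbf y/m)^{1/2}$. Let $\mathbf g=UT$ be the polar decomposition of a standard normal $m\times3$ matrix. Then $U$ is a uniform frame independent of $T$, and $ET^2=mI$. By invariance, $ET=a_mI$ with $a_m\le\sqrt m$. The inequality $\sqrt x\ge1+(x-1)/2-(x-1)^2/2$, applied to $T^2/m$, gives $a_m^2=m-O(1)$.

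Define primed quantities in the same way, with $\mathbf g'$ independent of $\mathbf g$. Then
$$E\big(\log f(\mathbf gB,\mathbf g'B')\mid U,U'\big)=\log f(\sqrt m\,UB,\sqrt m\,U'B')+O(\|\Theta\|).$$
The variable $f(\sqrt m\,UB,\sqrt m\,U'B')$ has the law of $f(\mathbf y,\Gamma\mathbf y')$. For small $\Theta$, Jensen's inequality gives
$$\log Ef(\mathbf y,\Gamma\mathbf y')\le1+\log Ef(\mathbf gB,\mathbf g'B').$$

The last expectation factors over the $m$ rows. In dimension one, $M_t(y,y')=E\exp\{t(y+\mathrm i\xi)(y'+\mathrm i\xi')\}$ for independent standard normal $\xi,\xi'$. Each row therefore contributes $E\exp(\zeta^\top\Theta\zeta')$, where $\zeta,\zeta'$ are independent centered complex Gaussian vectors with $E\zeta\zeta^\top=D$ and $E\zeta'\zeta'^\top=D'$. For small $\Theta$ all these integrals converge absolutely, and
$$E\exp(\zeta^\top\Theta\zeta')=E\exp\big(\tfrac12\zeta'^\top\Theta D\Theta\zeta'\big)=\det(I-D\Theta D'\Theta)^{-1/2}.$$
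Expanding the logarithm of the determinant proves the lemma. □

### 5.3. Proof of Lemma 2.7

Condition on $|Y|$, $|Y'|$, $a=\cos(Y,Z)$ and $a'=\cos(Y',Z')$. We may restrict to an event of probability tending to one on which $|Y||Y'|=(1+o(1))m$, $a\ge c_n$ and $a'\ge c_n'$. Put $t_1=b_1h/(aa')$, so that $t_1\le t$ and $t_1\to0$.

Let $z_0=\cos(Y,Y')$, $z_1=\cos(Z,Y')$ and $z_2=\cos(Z,Z')$. By orthogonal invariance,
$$z_1=az_0+\sqrt{(1-a^2)(1-z_0^2)}\,\xi_1,\qquad z_2=a'z_1+\sqrt{(1-a'^2)(1-z_1^2)}\,\xi_2,\tag{17}$$
where $z_0,\xi_1,\xi_2$ are conditionally independent. The variables $\xi_1,\xi_2$ have density proportional to $(1-z^2)^{(m-4)/2}$. The variable $z_0$ has density proportional to $e^{\theta z}(1-z^2)^{(m-3)/2}$, with $\theta=t|Y||Y'|/(1-t^2)$. This family is stochastically increasing in $\theta$, so $z_0$ dominates a member with $\theta=(1-o(1))mt_1$.

When $0\le\theta=o(m)$, each of these densities has its mode at $z^*=(1+o(1))\theta/m$. The second derivative of its logarithm is at most $-(m-4)$ everywhere, and equals $-(1+o(1))m$ where $z=o(1)$. The law is therefore concentrated within $O(m^{-1/2})$ of $z^*$. It also gives mass at least $p^{-y^2/2-o(1)}$ to $[z^*+yh,1)$, uniformly for bounded $y\ge0$.

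By (17),
$$z_2\ge aa'z_0-|\xi_1|-|\xi_2|\ge(1-o(1))b_1h-O_P(m^{-1/2}).$$
This proves the first claim.

For the second, fix $y>x-b_1$, and consider the event
$$z_0\ge(1-o(1))t_1+aa'yh,\qquad\xi_1\ge a'\sqrt{1-a^2}\,yh,\qquad\xi_2\ge\sqrt{1-a'^2}\,yh.$$
The squares of the three coefficients of $yh$ sum to one, so this event has probability at least $p^{-y^2/2-o(1)}$.

On this event, replace $\xi_1$ and $\xi_2$ in (17) by their lower bounds. The two right sides are then concave in $z_0$ and $z_1$, respectively, so their minima over the allowed intervals occur at endpoints. At the endpoint $1$ their values are $a$ and $a'$. These exceed the values at the lower endpoints, because $t_1\to0$ and $a/h,\,a'/h\to\infty$. Substituting the lower endpoints in turn gives
$$z_2\ge(1-o(1))(b_1+y)h>xh.$$
Let $y\downarrow x-b_1$. □
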